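# Thompson Sampling for Risk-Averse Bandits without Assumptions on the Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which monotone risk functionals $\rho$ can be learned with logarithmic regret when nothing is known about the reward distributions. Under two mild axioms, this is possible if and only if $\rho$ is *upper semicontinuous* in the Kolmogorov–Smirnov metric, and a Thompson sampling algorithm, $\rho$-NPTS⁺, then achieves it. For CVaR, entropic risk and also mean-variance, the algorithm attains the exact asymptotic lower bound over the class of *all* distributions with finite risk. It needs no known support, moment bound or density. For CVaR at level $\alpha$, the only price of not knowing an upper bound on the rewards is that the information constant is capped at $\log(1/\alpha)$. The same analysis covers discontinuous functionals such as quantiles, and proves the regret bound conjectured by Chang and Tan for $\rho$-NPTS whenever $\rho$ is continuous and monotone.

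## 1 Introduction

A learner repeatedly plays one of $K$ arms with unknown reward distributions $\nu_1,\dots,\nu_K$, and wishes to play the arm that maximises a risk functional $\rho(\nu_k)$. Risk functionals are meant for situations with rare, extreme outcomes. Yet the asymptotically optimal algorithms for this problem assume that such outcomes are controlled in advance, through a finite alphabet, a known support or a parametric family.

For the expectation, some such assumption is unavoidable. Any arm might hide a rare and enormous gain, so no policy has logarithmic regret on all distributions. We show that many risk-averse objectives behave differently. A learner only has to certify that the arms it abandons are *no better* than they appear, because a hidden loss in the arm it keeps playing will reveal itself. If $\rho$ cannot be raised much by a rare event, this certification needs no prior knowledge at all.

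Chang and Tan (2022) analysed Thompson sampling for continuous and dominant risk functionals on finite alphabets. They left two problems open: to find conditions under which their nonparametric algorithm $\rho$-NPTS is asymptotically optimal, and to treat unbounded rewards with light tails. We answer both, and for the second we need no tail condition.

### Related Work

Burnetas and Katehakis (1996) gave the instance-dependent lower bound for general reward classes. Riou and Honda (2020) attained it for the mean of bounded rewards with a nonparametric form of the algorithm of Thompson (1933). Baudry et al. (2021) did so for CVaR with a known support. Zhu and Tan (2020) treated mean-variance for Gaussian and Bernoulli arms. Chang (2026) states that $\rho$-NPTS, and a variant for sub-Gaussian arms, are optimal for every continuous $\rho$ when densities are bounded. Remark 2 shows that these statements cannot hold in that generality.

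For the mean of unbounded rewards, Agrawal, Juneja, and Koolen (2021) and Baudry, Suzuki, and Honda (2023) obtained optimal algorithms under a known moment bound. A recent preprint (arXiv:2612.15875) gives a criterion for a reward class to admit an optimal policy for the mean. Without prior knowledge, Ashutosh et al. (2021) showed that logarithmic regret must be given up; see also Baudry, Saux, and Maillard (2021). Agrawal, Koolen, and Juneja (2021) studied best-arm identification for CVaR under a moment bound.

We use several existing ideas. Donoho (1988) showed that semicontinuity permits one-sided nonparametric inference. Confidence bands for distribution functions give logarithmic regret, without the optimal constant, for quantiles (Szörényi et al. 2015), CVaR of bounded rewards (Tamkin et al. 2019) and functionals with a known modulus of continuity (Cassel, Mannor, and Zeevi 2018). Our bonus is the shift used by Tamkin et al. Leaving one Dirichlet weight unassigned is in the spirit of Dempster (1966) and Walley (1996). Aggregating Dirichlet weights and integrating them over a box comes from Riou and Honda (2020), and underlies the dominance condition of Chang and Tan (2022). The regret decomposition is that of Agrawal and Goyal (2013).

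### Contributions

- We prove upper and lower tail bounds for Dirichlet sampling that hold for every reward distribution and every risk functional. They give a regret bound for $\rho$-NPTS⁺ in the same generality (Theorem 2).
- We show that this bound is optimal for the standard risk measures on unrestricted rewards (Theorem 3), and we compute the price of not knowing the support (Proposition 2).
- We prove that, under two mild axioms, upper semicontinuity is necessary and sufficient for logarithmic regret among monotone risk functionals (Theorem 4). When it fails, either regret arbitrarily close to logarithmic is attainable or sublinear regret is impossible.

### Preliminaries

Let $C\subseteq\mathbb R$ be a closed interval, such as $\mathbb R$, $[0,\infty)$ or $[0,1]$. Let $\mathcal P$ be the set of **all** probability measures on $C$. For a measure $\mu$, write
$$F_\mu(x)=\mu((-\infty,x]),\qquad Q_\mu(u)=\inf\{x:F_\mu(x)>u\},$$
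with $\inf\emptyset=+\infty$. The Kolmogorov–Smirnov metric is $D_\infty(\mu,\eta)=\sup_x|F_\mu(x)-F_\eta(x)|$. We write $\mathrm{TV}$ for total variation distance and $\mathrm{kl}$ for binary relative entropy. The divergence $\mathrm{KL}$ is weakly lower semicontinuous (Posner 1975).

A *risk functional* is any map $\rho:\mathcal P\to[-\infty,\infty]$, with larger values preferred.

Given observations $X_1,\dots,X_m$, draw $(w_0,\dots,w_m)\sim\mathrm{Dir}(1,\dots,1)$ and set $L=\sum_{i=1}^m w_i\delta_{X_i}$. This measure has mass $1-w_0$. For a *bonus* $\varepsilon\ge0$, define the *index*
$$I_\varepsilon(L)=\sup\{\rho(\zeta):\ \zeta,\xi\in\mathcal P,\ D_\infty(\zeta,L+w_0\xi)\le\varepsilon\}.\tag{1}$$
Thus the spare weight $w_0$ is placed wherever it helps most. For $m=0$ the index is $\sup\rho$. When the $X_i$ are i.i.d. with law $\nu$, put
$$G_m(r,\varepsilon)=\mathbb P(I_\varepsilon(L)\ge r\mid X_1,\dots,X_m).$$
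We assume that the index is measurable. For monotone $\rho$ this is automatic; see the proof of Lemma 3.

### Paper Outline

Sections 2 and 3 introduce semicontinuous and monotone risk functionals, together with the tail bounds and examples. Sections 4–6 give the bandit problem, the lower bound and the algorithm. Section 7 contains the main results. The remaining proofs are in the supplementary material.

## 2 Semicontinuous Risk Functionals

**Definition 1.** A risk functional is *upper semicontinuous* (usc) if $D_\infty(\zeta_j,\nu)\to0$ implies $\limsup_j\rho(\zeta_j)\le\rho(\nu)$. Lower semicontinuity is defined symmetrically.

For $\nu\in\mathcal P$ and $r>-\infty$, define
$$\mathcal K(\nu,r)=\inf\{\mathrm{KL}(\nu,\eta):\rho(\eta)\ge r\},\qquad \mathcal K^{>}(\nu,r)=\inf\{\mathrm{KL}(\nu,\eta):\rho(\eta)>r\},$$
and the relaxed quantity
$$\mathcal K^\circ(\nu,r)=\sup_{\tau>0,\ r'<r}\ \inf\{\mathrm{KL}(\nu,\eta):\ \eta,\zeta\in\mathcal P,\ D_\infty(\eta,\zeta)\le\tau,\ \rho(\zeta)\ge r'\}.$$
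Then $\mathcal K^\circ\le\mathcal K\le\mathcal K^>$, and $\mathcal K^\circ$ is left-continuous in $r$. Since $\mathcal K(\nu,\cdot)$ is nondecreasing, $\mathcal K(\nu,r)=\mathcal K^>(\nu,r)$ for all but countably many $r$. Moreover,
$$\rho\text{ is usc and }\rho(\nu)<r\quad\Longrightarrow\quad\mathcal K^\circ(\nu,r)>0.\tag{2}$$
Indeed, choose $r'\in(\rho(\nu),r)$ and $\tau>0$ such that $\rho<r'$ within distance $2\tau$ of $\nu$. Every feasible $\eta$ then has $D_\infty(\eta,\nu)>\tau$, so $\mathrm{KL}(\nu,\eta)\ge2\tau^2$ by Pinsker's inequality.

### Tail Upper Bound

**Lemma 1.** *For any $\rho$, any $\nu$, any bonuses $\varepsilon_m\to0$ and any $0<\kappa<\mathcal K^\circ(\nu,r)$,*
$$\sum_{m\ge0}\mathbb P\big(G_m(r,\varepsilon_m)>e^{-\kappa m}\big)<\infty.$$

### Tail Lower Bound

The next lemma takes the place of dominance. It does not involve $\rho$, and its bound does not depend on $\nu$.

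**Lemma 2.** *Let $\nu\in\mathcal P$, $m\ge1$ and $\varepsilon\in(0,1]$. There is an event $\mathcal E$ on which $D_\infty(\nu,L+w_0\xi)\le\varepsilon$ for some $\xi\in\mathcal P$, and for which $\pi_m=\mathbb P(\mathcal E\mid X_1,\dots,X_m)$ satisfies*
$$\mathbb E\Big[\frac1{\pi_m}-1\Big]\le2(2m+2)^{5/\varepsilon}e^{-m\varepsilon^2/8}.$$

### Examples of Semicontinuous Risk Functionals

A *lower-tail functional of level $\alpha\in(0,1)$* has the form
$$\rho(\eta)=\int Q_\eta(u)\,\lambda(\mathrm du),$$
where $\lambda$ is a probability measure on $[0,\alpha]$ whose support contains $\alpha$. The uniform measure gives $\mathrm{CVaR}_\alpha$. The measure $\delta_\alpha$ gives the $\alpha$-quantile, which is value-at-risk up to sign.

**Proposition 1.** *In each case below, $\rho$ is usc, and $\mathcal K^\circ(\nu,r)=\mathcal K(\nu,r)$ whenever $-\infty<\rho(\nu)<r<\infty$.*

- *(a) $C$ is bounded above, and $\rho$ is monotone (Definition 2) and usc.*
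- *(b) $C$ is unbounded above, and $\rho$ is a lower-tail functional.*
- *(c) $C$ is unbounded above, and $\rho=-\theta^{-1}\log\mathbb E[e^{-\theta X}]$ with $\theta>0$.*
- *(d) $\rho=\gamma\,\mathbb E[X]-\mathrm{Var}(X)$ with $\gamma>0$, and $\rho=-\infty$ when $\mathbb E[X^2]=\infty$.*
- *(e) For some $p>1$ and $B<\infty$, we have $\rho=-\infty$ unless $\mathbb E|X-\mathbb EX|^p\le B$. Moreover, $\rho$ is upper semicontinuous on integrable laws in the 1-Wasserstein metric.*

Case (e) lets us use prior knowledge when it exists, by setting $\rho=-\infty$ outside the known class. It includes the mean on a centred moment class or a sub-Gaussian class. It also includes every weakly continuous functional on $[0,1]$, such as the regularised Sharpe and Sortino ratios.

**Proposition 2.** *Let $C$ be unbounded above and $-\infty<\rho(\nu)<r<\infty$.*

- *(a) For CVaR, entropic risk and mean-variance, $\mathcal K(\nu,r)=\mathcal K^>(\nu,r)$.*
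- *(b) For the $\alpha$-quantile, $\mathcal K(\nu,r)=\mathrm{kl}(\nu((-\infty,r)),\alpha)$. This equals $\mathcal K^>(\nu,r)$ if $\nu(\{r\})=0$.*
- *(c) Let $\rho$ be a lower-tail functional of level $\alpha$, and let $\nu$ be supported on $C\cap(-\infty,B]$. Let $\mathcal K_B$ denote $\mathcal K$ computed over laws on that smaller interval. Then*
$$\mathcal K(\nu,r)=\min\{\mathcal K_B(\nu,r),\ \log(1/\alpha)\}.$$

## 3 Monotone Risk Functionals

Write $\mu\preceq\eta$ if $F_\mu\ge F_\eta$. For $q\in C$, let $\nu\vee q$ be the law of $\max\{X,q\}$ when $X\sim\nu$.

**Definition 2.** A risk functional is *monotone* if $\mu\preceq\eta$ implies $\rho(\mu)\le\rho(\eta)$. It is *standard* if, in addition:

1. $\rho(\delta_x)=x$ for all $x\in C$;
2. $\rho(\nu)=\inf\{\rho(\nu\vee q):q\in C,\ F_\nu(q)>0\}$ for all $\nu$.

The first axiom fixes the scale. The second is a weak form of the usual continuity from above, and every monotone usc functional satisfies it.

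**Lemma 3.** *If $\rho$ is monotone, then $I_\varepsilon(L)=\sup\{\rho(\zeta):F_\zeta\ge F_L-\varepsilon\}$.*

So the spare weight and the lowest $\varepsilon$ of the mass are sent to the top of $C$, which may be $+\infty$.

**Lemma 4.** *If $\rho$ is monotone, $q\in C$, $F_\nu(q)>0$ and $r'<r$, then $\mathcal K(\nu\vee q,r')\le\mathcal K^\circ(\nu,r)$.*

### Examples of Monotone Risk Functionals

On $C=[0,\infty)$, consider the distorted risk functional $\rho_g(\nu)=\int_0^\infty g(1-F_\nu(x))\,\mathrm dx$. Here $g$ is continuous and nondecreasing, with $g(0)=0$ and $g(1)=1$. It is standard, because $\rho_g(\nu\vee q)\le\rho_g(\nu)+q-Q_\nu(0)$ whenever $F_\nu(q)>0$.

If $g$ vanishes near $0$, then $\rho_g$ is a lower-tail functional, with $\lambda([1-x,1])=g(x)$. Otherwise, for every $\tau\in(0,1)$, the value $\rho_g((1-\tau)\delta_0+\tau\delta_x)=g(\tau)x$ is unbounded in $x$, so $\rho_g$ is not usc.

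| Risk functional on $[0,\infty)$ | Monotone | usc | Logarithmic regret on all models |
|---|---|---|---|
| CVaR | ✓ | ✓ | ✓ |
| Quantile | ✓ | ✓ | ✓ |
| Entropic risk | ✓ | ✓ | ✓ |
| Mean-variance | ✗ | ✓ | ✓ |
| Expectation, proportional hazard, lookback | ✓ | ✗ | ✗ |

*Table 1: Consequences of Theorems 2 and 4. The positive entries also hold on $\mathbb R$.*

## 4 Problem Formulation

A *model* is a tuple $(\nu_1,\dots,\nu_K)\in\mathcal P^K$ with $K\ge2$ and $\rho(\nu_k)>-\infty$ for every $k$. Let $r^*=\max_k\rho(\nu_k)$, and label the arms so that arm 1 attains it. Arm $k$ is *suboptimal* if $\rho(\nu_k)<r^*$.

Let $A_t$ be the arm played in round $t$, and let $T_k(n)$ be the number of plays of arm $k$ in the first $n$ rounds. When $r^*<\infty$, the regret is
$$\mathcal R(n)=\sum_k\Delta_k\,\mathbb E[T_k(n)],\qquad\Delta_k=r^*-\rho(\nu_k).$$
To include the case $r^*=\infty$, statements about the order of the regret refer to the expected number of suboptimal plays. A policy is *consistent* if this number is $o(n^a)$ for every $a>0$ on every model.

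## 5 Lower Bound

We use the following known bound. It is the change-of-measure bound of Burnetas and Katehakis (1996), proved for general $\rho$ by Chang and Tan (2022, Theorem 1) following Garivier, Ménard, and Stoltz (2019). We state it with the strict inequality that its proof requires.

**Theorem 1.** *For every consistent policy, every model and every suboptimal arm $k$,*
$$\liminf_{n\to\infty}\frac{\mathbb E[T_k(n)]}{\log n}\ge\frac1{\mathcal K^>(\nu_k,r^*)},$$
*where $1/0=\infty$.*

## 6 The $\rho$-NPTS⁺ Algorithm

**Algorithm 1: $\rho$-NPTS⁺**

> **Input:** risk functional $\rho$ and bonuses $(\varepsilon_m)_{m\ge0}$.
>
> **For** $t=1,2,\dots$:
> 1. For each arm $k$, let $m=T_k(t-1)$. Draw fresh Dirichlet weights and form $L_k$ from the $m$ rewards of that arm.
> 2. Compute $I_k(t)=I_{\varepsilon_m}(L_k)$ for each arm.
> 3. Play any $A_t\in\arg\max_kI_k(t)$ and record the reward.

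The bonuses are *admissible* if they are positive, tend to zero, and satisfy
$$\varepsilon_m\ge4\big(\log(2m+2)/m\big)^{1/3}\quad\text{for all large }m.\tag{3}$$
One example is $\varepsilon_m=c(m+1)^{-1/4}$ for any $c>0$. The bonus is a probability mass, so choosing it requires no knowledge of the scale of the rewards.

By Lemma 3, if $C=[0,1]$, $\rho$ is monotone and the bonuses are zero, then Algorithm 1 is exactly $\rho$-NPTS. For CVaR on $\mathbb R$ or $[0,\infty)$, the index is
$$I_\varepsilon(L)=\frac1\alpha\int_\varepsilon^{\alpha+\varepsilon}Q_L(u)\,\mathrm du\in(-\infty,\infty],$$
which is computed by sorting. For non-monotone $\rho$, evaluating (1) requires an optimisation.

## 7 Regret Analysis of $\rho$-NPTS⁺

**Theorem 2.** *Let $\rho$ be any risk functional and consider any model. Suppose that either*

- *(i) the bonuses are admissible, or*
- *(ii) the bonuses are zero and $\rho$ is lower semicontinuous at $\nu_1$.*

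*Then, for every suboptimal arm $k$ and every $0<\kappa<\mathcal K^\circ(\nu_k,r^*)$,*
$$\mathbb E[T_k(n)]\le\frac{\log n}{\kappa}+O(1).$$

*Proof.* In case (i), put $r=r^*$. In case (ii), choose $r<r^*$ with $\kappa<\mathcal K^\circ(\nu_k,r)$. Write $G_{j,m}$ for $G_m(r,\varepsilon_m)$ computed from the first $m$ rewards of arm $j$. Decompose
$$\mathbb E[T_k(n)]=\underbrace{\mathbb E\sum_{t\le n}\mathbb I\{A_t=k,\ I_k(t)\ge r\}}_{A}+\underbrace{\mathbb E\sum_{t\le n}\mathbb I\{A_t=k,\ I_k(t)<r\}}_{B}.$$

*Term $A$.* At most $\lceil\kappa^{-1}\log n\rceil$ plays of arm $k$ occur while its sample size $m$ is below $\kappa^{-1}\log n$. Each sample size precedes at most one play. Hence, by Lemma 1, the sizes with $G_{k,m}>e^{-\kappa m}$ contribute $O(1)$. In each remaining round, the conditional probability of $I_k(t)\ge r$ is at most $1/n$. Therefore $A\le\kappa^{-1}\log n+O(1)$.

*Term $B$.* Condition on the past. Let $G=G_{1,T_1(t-1)}$, and let $\beta$ be the probability that every index other than $I_1(t)$ is below $r$. The event counted in $B$ has probability at most $\beta(1-G)$, whereas $A_t=1$ has probability at least $\beta G$. Thus
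$$B\le\mathbb E\sum_{t\le n}\Big(\frac1{G_{1,T_1(t-1)}}-1\Big)\mathbb I\{A_t=1\}\le\sum_{m\ge1}\mathbb E\Big[\frac1{G_{1,m}}-1\Big],$$
where we used $G_{1,0}=1$.

In case (i), terms with $\varepsilon_m\ge1$ vanish. For the other terms, apply Lemma 2 to $\nu_1$ with $\varepsilon=\varepsilon_m$. On $\mathcal E$, the law $\nu_1$ itself is feasible in (1), so $G_{1,m}\ge\pi_m$. Every term is therefore finite. By (3), the terms are eventually at most $2(2m+2)^{-3}$.

In case (ii), fix $\varepsilon\in(0,1]$ such that $\rho\ge r$ within distance $\varepsilon$ of $\nu_1$. Lemma 2 with this $\varepsilon$ again gives $G_{1,m}\ge\pi_m$ and a convergent series. In both cases $B=O(1)$. ∎

**Theorem 3 (Asymptotic optimality).** *Run $\rho$-NPTS⁺ under either condition of Theorem 2, on a model with $r^*<\infty$.*

*(a) If $\rho$ is covered by Proposition 1, then*
$$\mathcal R(n)\le\sum_{k:\Delta_k>0}\frac{\Delta_k\log n}{\mathcal K(\nu_k,r^*)}+o(\log n).\tag{4}$$
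*For CVaR, entropic risk and mean-variance on $\mathbb R$ or $[0,\infty)$, this matches Theorem 1 on every model. For quantiles on these intervals, it matches whenever no suboptimal arm has an atom at $r^*$. In all cases, given the suboptimal laws, it matches for all but countably many $r^*$.*

*(b) Let $\rho$ be any monotone usc functional, and let $k$ be suboptimal. Given $\nu_k$, the following holds for all but countably many $r^*$. There are laws arbitrarily close to $\nu_k$ in total variation such that, with any of them in place of $\nu_k$, arm $k$ remains suboptimal and every consistent policy has*
$$\liminf_{n\to\infty}\frac{\mathbb E[T_k(n)]}{\log n}\ge\frac1{\mathcal K^\circ(\nu_k,r^*)}.$$

*Proof.* Part (a) combines Theorems 1 and 2 with Propositions 1 and 2.

For (b), let $\varphi(r)=\sup_q\mathcal K(\nu_k\vee q,r)$, where $q$ ranges over points of $C$ with $F_{\nu_k}(q)>0$. This function is nondecreasing, so it has at most countably many discontinuities. At a continuity point $r^*$, Lemma 4 gives
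$$\mathcal K^>(\nu_k\vee q,r^*)\le\varphi(r^*+)=\varphi(r^*-)\le\mathcal K^\circ(\nu_k,r^*).$$
Take $q=Q_{\nu_k}(u)$ with $u>0$ small. Then $\mathrm{TV}(\nu_k,\nu_k\vee q)\le u$, and upper semicontinuity keeps arm $k$ suboptimal. Now apply Theorem 1. ∎

**Corollary 1.** *The original algorithm $\rho$-NPTS satisfies (4) on every model on $[0,1]$, for every real-valued, monotone, $D_\infty$-continuous $\rho$. This includes every distorted risk functional with a continuous distortion.*

**Theorem 4 (Characterisation).** *For a standard risk functional $\rho$, the following are equivalent.*

- *(a) Some policy has $O(\log n)$ regret on every model.*
- *(b) $\rho$ is usc.*
- *(c) $\rho$-NPTS⁺ with admissible bonuses has $O(\log n)$ regret on every model.*

*If these fail, exactly one of the following holds.*

- *For every $f(n)\to\infty$, some policy has regret $O(f(n)\log n)$ on every model.*
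- *No policy has regret $o(n)$ on every model.*

*Proof.* Theorem 2 and (2) show that (b) implies (c), and (c) clearly implies (a).

Suppose (b) fails. Then there are a law $\nu$, a real $r>\rho(\nu)$, and laws $\zeta_j\to\nu$ with $\rho(\zeta_j)\ge r$. Hence $\mathcal K^\circ(\nu,r)=0$. By the second axiom, choose $q$ with $F_\nu(q)>0$, and then $s$ and $r'$, such that
$$\rho(\nu\vee q)<s<r'<r.$$
Monotonicity and the first axiom give $\rho(\nu\vee q)\ge q$. They also give $s\in C$, because $s$ lies strictly between two values of $\rho$.

Give one arm the law $\nu\vee q$ and all other arms the law $\delta_s$. By Lemma 4,
$$\mathcal K^>(\nu\vee q,s)\le\mathcal K(\nu\vee q,r')=0.$$
A policy as in (a) is consistent, so Theorem 1 forces it to play that arm $\omega(\log n)$ times in expectation. This contradicts (a).

The final alternative is proved in the supplementary material. ∎

**Remark 1.** CVaR is lower semicontinuous on $[0,\infty)$, because $D_\infty(\eta,\nu)\le\tau<\alpha$ implies $\mathrm{CVaR}_\alpha(\eta)\ge\alpha^{-1}\int_0^{\alpha-\tau}Q_\nu(u)\,\mathrm du$. No bonus is then needed. So the algorithm of Baudry et al. (2021), with its known upper bound replaced by $+\infty$, is asymptotically optimal over all nonnegative rewards.

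If the rewards happen to lie in $[0,B]$, Proposition 2(c) shows that it plays a suboptimal arm $k$
$$\max\Big\{\frac1{\mathcal K_B(\nu_k,r^*)},\ \frac1{\log(1/\alpha)}\Big\}\log n+o(\log n)$$
times in expectation. Knowing $B$ brings no first-order benefit on any arm with $\mathcal K_B\le\log(1/\alpha)$.

**Remark 2.** Monotonicity cannot simply be dropped from Corollary 1. Take the continuous functional $\rho=-\mathbb E\min\{|X-\frac12|,\frac12\}$ and the arms
$$\nu_1=\tfrac14\mathrm{Unif}[0,0.1]+\tfrac34\mathrm{Unif}[0.45,0.55],\qquad\nu_2=\mathrm{Unif}[0.2,0.3].$$
Their values are $-0.13125$ and $-0.25$.

The algorithm $\rho$-NPTS places its spare weight at $1$. An unplayed arm then has index $-\frac12$, and a played arm almost surely has a larger index. The first arm chosen is played forever, which gives linear regret under one of the two labellings.

Playing each arm once at the start does not help. With probability $\frac14$, the first reward of arm 1 is at most $0.1$, so its index is at most $-0.4$. After $m$ plays, the index of arm 2 exceeds $-0.4$ whenever $w_0<\frac12$, which has probability $1-2^{-m}$. Since $\prod_{m\ge1}(1-2^{-m})>0$, the regret is linear.

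Removing the spare weight does not help either, because the index of arm 2 is then always at least $-0.3$. Both arms have bounded support and bounded density, so this example contradicts Theorems 1 and 2 of Chang (2026) as stated. Algorithm 1 satisfies (4) on it, by Proposition 1(e) with $C=[0,1]$.

## 8 Conclusion

Upper semicontinuity decides whether a standard risk functional can be learned with logarithmic regret from arbitrary rewards. For the most widely used risk measures, Thompson sampling does so with the optimal constant and no knowledge of the tails.

Three limitations remain. For a general monotone functional on rewards unbounded above, we prove optimality only in the local sense of Theorem 3(b). We do not close the gap between $\mathcal K$ and $\mathcal K^>$ at the exceptional values of $r^*$. Finally, the bonus in (3) and the lower-order terms have not been optimised.

# Supplementary Material

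## A Proofs of the Tail Bounds

Both proofs use a partition adapted to $\nu$. The algorithm does not use it.

Given $s\in(0,1]$, cut $C$ at the points $Q_\nu(is)$ for integers $i$ with $0<is<1$. The *cells* are the cut points and the intervals left after removing them. Discard cells of $\nu$-measure zero. There remain $M\le2/s+1$ cells, and each is either a single point or has $\nu$-measure at most $s$.

For cell $j$, let $p_j$ be its $\nu$-measure, $\nu^j$ the law $\nu$ conditioned on it, $N_j$ the number of observations in it, and $W_j$ its $L$-measure. Put $\hat p=N/m$.

By Dirichlet aggregation, given the observations, $(W_j)_{j:N_j>0}$ has density
$$m!\prod_{j:N_j>0}\frac{v_j^{N_j-1}}{(N_j-1)!}\quad\text{on }\Big\{v\ge0:\sum_jv_j\le1\Big\}.\tag{5}$$
The other $W_j$ are zero. For any probability vector $y$, the box $\{0\le v_j\le y_j\}$ lies inside this domain. Integrating gives
$$\mathbb P(W_j\le y_j\text{ for all }j\mid X_1,\dots,X_m)=m!\prod_j\frac{y_j^{N_j}}{N_j!}=:P_y(N),\tag{6}$$
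the multinomial probability of $N$ under $y$.

Let $h$ denote entropy. We use three facts from the method of types (Cover and Thomas 2006, Section 11.1):

- there are at most $(m+1)^M$ count vectors;
- $m!/\prod_jN_j!\le e^{mh(\hat p)}$;
- $P_{\hat p}(N)\ge(m+1)^{-M}$.

*Proof of Lemma 1.* Fix $\kappa'\in(\kappa,\mathcal K^\circ(\nu,r))$. Choose $r'<r$ and $\tau\in(0,1)$ such that
$$D_\infty(\eta,\zeta)\le2\tau\text{ and }\rho(\zeta)\ge r'\quad\Longrightarrow\quad\mathrm{KL}(\nu,\eta)\ge\kappa'+\tau.\tag{7}$$
Use the partition with $s=\tau^2$. Suppose that $\varepsilon_m\le\tau$ and that every $N_j$ is positive.

If $I_{\varepsilon_m}(L)\ge r$, there are $\zeta$ and $\mu=L+w_0\xi$ with $\rho(\zeta)\ge r'$ and $D_\infty(\zeta,\mu)\le\tau$. Set $W_j'=W_j$ for cells that are single points, and $W_j'=\min\{W_j,\tau\}$ for the others. Let $L^j$ be the normalised restriction of $L$ to cell $j$, and define the probability measure
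$$\eta=\mu+\sum_jW_j'(\nu^j-L^j).$$

The difference $F_\eta(x)-F_\mu(x)$ comes only from the cell containing $x$, and it vanishes if that cell is a point. Hence $D_\infty(\eta,\mu)\le\tau$.

Also $\eta\ge\sum_jW_j'\nu^j$ as measures. Whenever $W_j'\ne W_j$, we have $p_j\log(W_j/W_j')\le\tau^2W_j/\tau$. Therefore
$$\mathrm{KL}(\nu,\eta)\le\sum_jp_j\log\frac{p_j}{W_j'}\le\sum_jp_j\log\frac{p_j}{W_j}+\tau.$$
By (7), the event $I_{\varepsilon_m}(L)\ge r$ thus implies
$$\prod_jW_j^{p_j}\le e^{-\kappa'-h(p)}.\tag{8}$$

Fix a small $\sigma>0$. Call the sample *typical* if $h(\hat p)\le h(p)+\sigma$ and $N_j-1\ge(1-\sigma)mp_j$ for every $j$. By Hoeffding's inequality, the probabilities of an atypical sample are summable in $m$.

For a typical sample, bound the density (5) on the set (8), whose volume is at most one. This gives
$$G_m(r,\varepsilon_m)\le m^M\exp\big(m[h(p)+\sigma-(1-\sigma)(\kappa'+h(p))]\big).$$
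If $\sigma$ is small enough, the right-hand side is at most $e^{-\kappa m}$ for all large $m$. ∎

*Proof of Lemma 2.* Use the partition with $s=\varepsilon/2$, so that $M\le5/\varepsilon$. Define
$$\mathcal E=\Big\{\sum_j(W_j-p_j)^+\le\varepsilon/2\Big\}.$$

Since $\sum_jW_j\le1\le\sum_j\max\{W_j,p_j\}$, there is a probability vector $z$ with $W_j\le z_j\le\max\{W_j,p_j\}$. On $\mathcal E$ it satisfies $\mathrm{TV}(z,p)\le\varepsilon/2$. Choose $w_0\xi=\sum_j(z_j-W_j)\nu^j$. Then $L+w_0\xi$ and $\nu$ differ by at most $\varepsilon/2$ on every union of cells. Up to null sets, each half-line lies between two such unions whose $\nu$-measures differ by at most $\varepsilon/2$. Hence $D_\infty(\nu,L+w_0\xi)\le\varepsilon$.

To bound the expectation, put $d=\mathrm{TV}(\hat p,p)$ and consider two cases.

**Case 1: $d>\varepsilon/4$.** Let $a=\varepsilon/(4d)$ and $y=(1-a)p+a\hat p$. Then $\mathrm{TV}(y,p)=\varepsilon/4$, so the box in (6) is contained in $\mathcal E$ and $\pi_m\ge P_y(N)$. By convexity, $\mathrm{KL}(\hat p,y)\le(1-a)\mathrm{KL}(\hat p,p)$. With Pinsker's inequality,
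$$\frac{P_p(N)}{P_y(N)}=e^{-m[\mathrm{KL}(\hat p,p)-\mathrm{KL}(\hat p,y)]}\le e^{-2mad^2}\le e^{-m\varepsilon^2/8}.$$
The count vector $N$ occurs with probability $P_p(N)$. Summing over count vectors gives
$$\mathbb E\big[\pi_m^{-1}\mathbb I\{d>\varepsilon/4\}\big]\le(m+1)^Me^{-m\varepsilon^2/8}.$$

**Case 2: $d\le\varepsilon/4$.** Taking $y=\hat p$ in (6) gives $\pi_m\ge(m+1)^{-M}$.

If $\mathcal E$ fails, some set $S$ of cells satisfies
$$\sum_{j\in S}W_j>\sum_{j\in S}\hat p_j+\varepsilon/4.$$
Put $\ell=\sum_{j\in S}N_j$. The left-hand side is zero if $\ell=0$. Otherwise it is distributed as the $\ell$-th smallest of $m$ independent uniform variables. It exceeds $\ell/m+\varepsilon/4$ only if fewer than $\ell$ of these variables fall below that level. By Hoeffding's inequality, this has probability at most $e^{-m\varepsilon^2/8}$.

A union bound over $S$ gives $1-\pi_m\le2^Me^{-m\varepsilon^2/8}$. Thus
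$$\frac1{\pi_m}-1\le(2m+2)^Me^{-m\varepsilon^2/8}.$$

Adding the two cases proves the lemma. ∎

## B Proofs of Properties of Semicontinuous Risk Functionals

*Proof of Proposition 1.* Assume $c=\mathcal K^\circ(\nu,r)<\infty$, since otherwise the equality is immediate. Choose $\eta_j,\zeta_j\in\mathcal P$ with finite $\mathrm{KL}(\nu,\eta_j)$ and
$$\limsup_j\mathrm{KL}(\nu,\eta_j)\le c,\qquad D_\infty(\eta_j,\zeta_j)\to0,\qquad\liminf_j\rho(\zeta_j)\ge r.$$
We must show that $\mathcal K(\nu,r)\le c$.

**Case (a).** The space $(\mathcal P,D_\infty)$ is not compact, so we take limits on the quantile scale of $\nu$.

Let $f_j$ be the density, with respect to $\nu$, of the absolutely continuous part of $\eta_j$. Let $\mu_j$ be the law on $[0,1]$ with density $f_j\circ Q_\nu$ and its remaining mass at $1$. Writing $U$ for the uniform law,
$$\mathrm{KL}(U,\mu_j)=\mathrm{KL}(\nu,\eta_j),\qquad F_{\eta_j}(x)\ge\mu_j([0,F_\nu(x))).$$

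Pass to a subsequence along which $\mu_j\to\mu$ weakly. Let $f$ be the density of the absolutely continuous part of $\mu$, and put $\Phi(u)=\int_0^uf$. Lower semicontinuity gives $-\int_0^1\log f=\mathrm{KL}(U,\mu)\le c$. The portmanteau theorem gives $\liminf_j\mu_j([0,u))\ge\Phi(u)$ for each $u$. Since these functions of $u$ are nondecreasing and $\Phi$ is continuous, a finite grid shows that $\mu_j([0,u))\ge\Phi(u)-o(1)$ uniformly in $u$.

Let $\eta$ be the image of $f(u)\,\mathrm du$ under $Q_\nu$, with the remaining mass at $b=\max C$. By data processing, $\mathrm{KL}(\nu,\eta)\le c$. For $x<b$ we have $F_\eta(x)=\Phi(F_\nu(x))$. Hence $F_\eta\le F_{\zeta_j}+o(1)$ uniformly.

The law $\zeta_j'$ with distribution function $\min\{F_\eta,F_{\zeta_j}\}$ therefore satisfies $\zeta_j'\succeq\zeta_j$ and $D_\infty(\zeta_j',\eta)\to0$. Monotonicity and upper semicontinuity give $\rho(\eta)\ge r$.

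**Common step for (b)–(e).** Pass to a subsequence along which $\zeta_j$, and hence $\eta_j$, converges weakly to a law $\zeta$ on $[-\infty,\infty]$. Then $\mathrm{KL}(\nu,\zeta)\le c$. In particular $\zeta(\mathbb R)>0$, so some bounded interval $J$ has $\zeta_j(J)\ge\beta>0$ for all large $j$.

Each argument below also shows that $\rho(\zeta)\ge r$ whenever $\zeta_j\to\zeta\in\mathcal P$ weakly and $\liminf_j\rho(\zeta_j)\ge r$. This proves that $\rho$ is usc.

**Case (b).** First we show that
$$\mathcal K(\nu,r)\le\log(1/\alpha).\tag{9}$$
For $0<a<\alpha$, the law $\eta=a\nu+(1-a)\delta_x$ has $\mathrm{KL}(\nu,\eta)\le\log(1/a)$. Its quantiles satisfy $Q_\eta(u)\ge\min\{Q_\nu(u),x\}$ for all $u$, and $Q_\eta(u)\ge x$ for $u\ge a$. Since $\lambda([a,\alpha])>0$ and $\rho(\nu)>-\infty$, we have $\rho(\eta)\to\infty$ as $x\to\infty$. Letting $a\uparrow\alpha$ proves (9).

If $\zeta(\{+\infty\})\ge1-\alpha$, then $c\ge\log(1/\alpha)$, and (9) finishes the proof.

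Otherwise, $F_\zeta(y)>\alpha$ at some continuity point $y\in C$, where $F_\zeta$ includes any mass at $-\infty$. Then $Q_{\zeta_j}(\alpha)\le y$ for large $j$, and $\limsup_jQ_{\zeta_j}(u)\le Q_\zeta(u)$ for each $u\le\alpha$. Fatou's lemma gives $\int Q_\zeta\,\mathrm d\lambda\ge r$. Move the mass of $\zeta$ at $\pm\infty$ to $y$. This lowers no quantile of level at most $\alpha$ and does not increase the divergence from $\nu$. Thus $\mathcal K(\nu,r)\le c$.

**Case (c).** The portmanteau theorem gives $\int e^{-\theta x}\,\zeta(\mathrm dx)\le e^{-\theta r}$. Let $\eta$ consist of $(1-\tau)\zeta|_{\mathbb R}$, with the remaining mass at a sufficiently large point. Then $\rho(\eta)>r$ and $\mathrm{KL}(\nu,\eta)\le c-\log(1-\tau)$. Let $\tau\downarrow0$.

**Case (d).** Let $a_j$ and $v_j$ be the mean and variance of $\zeta_j$. For large $j$,
$$\beta\,\mathrm{dist}(a_j,J)^2\le v_j\le\gamma a_j-r+1.$$
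Both sequences are therefore bounded. It follows that $\zeta\in\mathcal P$, that $a_j$ converges to its mean, and that its variance is at most $\liminf_jv_j$. Hence $\rho(\zeta)\ge r$.

**Case (e).** The means $a_j$ satisfy $\beta\,\mathrm{dist}(a_j,J)^p\le B$ for large $j$. So the $p$-th moments are bounded, $\zeta\in\mathcal P$, and the convergence holds in the 1-Wasserstein metric. Hence $\rho(\zeta)\ge r$. ∎

*Proof of Proposition 2.* **(a)** Let $\rho(\eta)\ge r$ and $\mathrm{KL}(\nu,\eta)<\infty$. Replacing $\eta$ by $(1-\tau)\eta+\tau\delta_x$ increases the divergence by at most $-\log(1-\tau)$. It suffices to find $x$ for which this strictly increases $\rho$ for every $\tau\in(0,1)$.

- For entropic risk, take any $x>\rho(\eta)$.
- For mean-variance, use $\rho(\eta)=\max_a\mathbb E_\eta[\gamma X-(X-a)^2]$. Keep $a=\mathbb E_\eta X$ and take $x=a+\gamma/2$, where the integrand exceeds $\rho(\eta)$.
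- For CVaR, use $\rho(\eta)=\max_y\{y-\alpha^{-1}\mathbb E_\eta(y-X)^+\}$ (Rockafellar and Uryasev 2002). Take $x$ to be the maximiser $Q_\eta(\alpha)$. The increase is strict unless $\eta$ is supported on $[x,\infty)$. In that case $\nu\ll\eta$ would give $\rho(\nu)\ge x=\rho(\eta)\ge r$, a contradiction.

**(b)** The condition $Q_\eta(\alpha)\ge r$ is equivalent to $\eta((-\infty,r))\le\alpha$. Data processing gives the lower bound in the formula. It is attained by rescaling $\nu$ separately on $(-\infty,r)$ and $[r,\infty)$, using an atom at $r$ if the latter has no mass. Finally, $\mathcal K^>(\nu,r)\le\mathcal K(\nu,r+)$, and the formula is right-continuous at $r$ when $\nu(\{r\})=0$.

**(c)** The inequality $\le$ follows from (9) and $\mathcal K\le\mathcal K_B$. Conversely, $\mathrm{KL}(\nu,\eta)\ge-\log F_\eta(B)$. So $\mathrm{KL}(\nu,\eta)<\log(1/\alpha)$ implies $F_\eta(B)>\alpha$. The map $x\mapsto\min\{x,B\}$ then leaves both $\nu$ and $\rho(\eta)$ unchanged, and it does not increase the divergence. ∎

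## C Proofs of Properties of Monotone Risk Functionals

*Proof of Lemma 3.* Every $\zeta$ that is feasible in (1) satisfies $F_\zeta\ge F_L-\varepsilon$.

Conversely, suppose that $F_\zeta\ge F_L-\varepsilon$. Define $F_\xi=(F_\zeta-1+w_0)^+/w_0$ and $\mu=L+w_0\xi$. Where $F_\zeta\le1-w_0$, we have $F_\mu=F_L\le F_\zeta+\varepsilon$. Elsewhere, $F_\mu\le F_\zeta$. The law with distribution function $\min\{F_\zeta,F_\mu\}$ is therefore within $\varepsilon$ of $\mu$. By monotonicity, its value is at least $\rho(\zeta)$.

For measurability, generate the rewards as quantile transforms of independent uniform variables. Generate the cumulative weights of the sorted rewards as the order statistics of further uniform variables. By the formula just proved, the index is monotone in each of these variables. It is therefore Lebesgue measurable. ∎

*Proof of Lemma 4.* Let $c>\mathcal K^\circ(\nu,r)$ be finite; if there is no such $c$, there is nothing to prove. For each $\tau>0$, there are $\eta,\zeta$ with
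$$\mathrm{KL}(\nu,\eta)\le c,\qquad D_\infty(\eta,\zeta)\le\tau,\qquad\rho(\zeta)\ge r'.$$
The same three inequalities hold for $\nu'=\nu\vee q$, $\eta'=\eta\vee q$ and $\zeta'=\zeta\vee q$.

The law $\nu'$ has an atom of mass $u=F_\nu(q)>0$ at $q$. By data processing,
$$\eta'(\{q\})\ge\beta:=e^{-(c+\log2)/u},$$
and $\beta$ does not depend on $\tau$.

Write $S=1-F$. For $\tau<\beta$, define $\xi$ by $S_\xi=\min\{1,S_{\zeta'}/\tau\}$, and put
$$\eta''=\eta'-\tau\delta_q+\tau\xi.$$
For $x\ge q$,
$$S_{\eta''}(x)=S_{\eta'}(x)+\min\{\tau,S_{\zeta'}(x)\}\ge S_{\zeta'}(x).$$
For $x<q$, both $S_{\eta''}(x)$ and $S_{\zeta'}(x)$ equal one. Thus $\eta''\succeq\zeta'$, and so $\rho(\eta'')\ge r'$.

Finally, $\eta''\ge(1-\tau/\beta)\eta'$ as measures, which gives
$$\mathrm{KL}(\nu',\eta'')\le c-\log(1-\tau/\beta).$$
Let $\tau\downarrow0$, and then $c\downarrow\mathcal K^\circ(\nu,r)$. ∎

## D Proof of the Final Assertion of Theorem 4

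Suppose that some policy has $o(n)$ suboptimal plays in expectation on every model, and let $f(n)\to\infty$. Replacing $f(n)$ by $\max\{1,\inf_{j\ge n}f(j)\}$, we may assume that $f$ is nondecreasing and at least one.

Given $b$ samples from each of two laws $\eta$ and $\zeta$, simulate $b$ rounds of this policy on the model $(\eta,\zeta,\dots,\zeta)$. Declare $\eta$ better if its arm is played more than $b/2$ times, and $\zeta$ better otherwise. When $\rho(\eta)\ne\rho(\zeta)$, Markov's inequality shows that this test errs with probability tending to zero as $b\to\infty$.

Now proceed in epochs $i=1,2,\dots$, with $b_i=\lceil f(2^{i-1})\rceil$.

1. Extend each arm's exploration sample to $8ib_i$ observations, and split it into $8i$ blocks of size $b_i$.
2. Compare each pair of arms by a majority vote of the test over the blocks.
3. Select an arm by successive knockout using these comparisons, and play it $2^i$ times.

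Fix a model. For all large $i$, each test between arms of unequal value errs with probability at most $1/4$. By Hoeffding's inequality, the corresponding majority vote errs with probability at most $e^{-i}$. If all such votes are correct, the selected arm is optimal.

Since $\sum_i2^ie^{-i}<\infty$, step 3 contributes $O(1)$ suboptimal plays in expectation. Every epoch begun by round $n$ has $2^{i-1}\le n$, so step 1 uses $O(f(n)\log n)$ rounds in total. This gives the first alternative. The two alternatives exclude each other, as the choice $f(n)=\log n$ shows. ∎
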